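# Reward-Proportional Generation of Molecules up to Isomorphism in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the cost of sampling an object in proportion to its reward when many action sequences build the same object. Methods that treat generation as a tree overweight each object by its number of constructions. GFlowNets remove this bias at a global minimum of their loss, which leaves open how much computation is needed. We show that the bias can be removed in polynomial time for trees of fragments assembled by any ambiguous grammar of bounded horizon. The reward of a tree is the weight of its best construction, and fragments may have symmetries, including any number of interchangeable sites. The guarantee holds at every temperature and assumes nothing about capacity, exploration or mixing. The algorithm combines the volume of a polytope of flows with a layer-by-layer resampling scheme. One consequence is a fully polynomial randomized approximation scheme for the number of non-isomorphic subtrees of a tree, whose exact computation is #P-complete. We also treat grammars that close rings, and show that removing the bias is NP-hard on a hypergrid with one bit of memory.

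## 1 Introduction

Suppose that objects $x$ are built by sequences of actions, and that we want to sample them with probability proportional to a reward $R(x)$. Bengio et al. (2021) identified the central difficulty. If $n(x)$ sequences build $x$, then methods based on sums of future rewards sample in proportion to $n(x)R(x)$, and $n(x)$ can vary exponentially from one object to another. They introduced GFlowNets to correct this. Their guarantee assumes a rich enough model, an exploratory policy with full support, and a global minimum of the loss.

Their motivating application, fragment-based molecule design, has several sources of multiplicity. One molecule can be assembled from different fragments or by different routes. Equivalent attachment sites can be exchanged. A docking score is an optimum over poses, so generating a molecule together with its pose adds a further bias. In each case it can be easy to sum over constructions by dynamic programming. What we need is a sum over distinct molecules.

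For words and ordered trees, ambiguity can be removed in polynomial time (Arenas et al., 2021a,b; Meel and de Colnet, 2026). For unambiguous grammars, symmetry is handled by Pólya theory. When ambiguity and symmetry occur together, even a single $n(x)$ can be the permanent of an arbitrary 0/1 matrix.

**We give a polynomial-time generator that samples in proportion to the reward in the presence of both ambiguity and symmetry.**

The generator works from the leaves to the root and keeps a small weighted dictionary of subtrees at each depth. To fill the interchangeable sites of a fragment, it samples a point from a polytope of flows and reads a multiset from the support of a flow. It then reweights each sampled subtree by its total in-flow, summed over all the rules that could have produced it.

Our contributions are the following.

- We prove that reward-proportional sampling and estimation of the partition function take polynomial time for weighted tree grammars modulo symmetry (Theorem 1).
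- We give a local condition under which a whole layer of subtrees can be resampled with little global error, whatever the symmetries (Proposition 3).
- We apply these results to unlabelled subtrees, to molecules with docking-type rewards, and to a class of message-passing rewards. A companion result covers graph grammars of bounded width and degree (Theorem 2).
- We show that the bias cannot be removed efficiently in general, even when the reward is constant and biased sampling is trivial (Proposition 1).

## 2 Removing the path bias with flow polytopes and resampling

Let $\mathcal B$ be a finite set of **blocks**. A block $b$ has $k_b\ge0$ sites and a group $\Gamma_b$ of permutations of these sites. Each group is either given by a list of its elements or is the full symmetric group.

A *term* is an expression $b(t_1,\dots,t_{k_b})$ whose arguments are terms. Two terms are isomorphic if one is obtained from the other by permuting the arguments at any number of nodes, each time by an element of that node's group. A **tree** is an isomorphism class of terms. Sums over trees count each class once.

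A **grammar** has finitely many types, a start type $q_0$, and rules
$$r:\quad q\to b(q_1,\dots,q_{k_b})$$
with rational weights $w_r>0$ written in binary. A *derivation* from $q$ chooses a rule for $q$ and then, recursively, a derivation from each $q_i$. Derivations play the role of action sequences. The weight of a derivation is the product of the weights of its rules. We assume a horizon $H$: no derivation, from any type, builds more than $H$ nodes.

Let $R_q(t)$ be the largest weight of a derivation of the tree $t$ from $q$, or $0$ if there is none. Define $R_r(t)$ in the same way for derivations that start with the rule $r$. The target is
$$R(x)=R_{q_0}(x),\qquad Z=\sum_xR(x),\qquad \pi(x)=R(x)/Z,$$
and we assume $Z>0$.

With unit weights, $\pi$ is uniform on the distinct trees that can be built. When all derivations of each $x$ have the same weight, dynamic programming over types samples from the biased law proportional to $n(x)R(x)$. Replacing every $w_r$ by $w_r^\beta$ replaces $R$ by $R^\beta$, so the model includes every temperature.

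**Theorem 1.** *There is a randomized algorithm which, given a grammar, its horizon $H$ and $\varepsilon\in(0,1)$, runs in time polynomial in the input length, $H$ and $1/\varepsilon$, and returns*

*(a) a sample whose law is within total variation distance $\varepsilon$ of $\pi$;*

*(b) a number $\hat Z$ such that $|\hat Z-Z|\le\varepsilon Z$ with probability at least $3/4$.*

The degree of the polynomial is an absolute constant. In particular, it does not depend on the number of sites of a block.

A natural attempt would be to fill interchangeable sites one at a time and apply a general method for finite-state processes. The next result shows that no such general method exists.

**Proposition 1.** *Consider hypergrid environments in which each step increments one coordinate and the terminal state is the vector of counts. The allowed actions depend only on the step number and on one bit of memory, which actions may overwrite. Let $R=1$ on all reachable terminal states. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples within total variation distance $1/2$ of $R/Z$.*

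See Appendix A.1 for the proof. We now show that the problem is tractable without the bit of memory.

### 2.1 Flow Polytopes

Consider one block with $k\ge1$ interchangeable sites and $N$ possible children. Placing child $u$ at site $i$ has rational weight $w_{iu}\ge0$, and no row of $w$ is zero. An outcome is a vector $\alpha\in\mathbb N^N$ with $\sum_u\alpha_u=k$, whose reward is
$$M(\alpha)=\max\Big\{\prod_{i=1}^k w_{i,\phi(i)}\ :\ \phi:[k]\to[N],\ |\phi^{-1}(u)|=\alpha_u\text{ for all }u\Big\}.$$
This is an $N$-dimensional hypergrid in which step $i$ may increment coordinate $u$ when $w_{iu}>0$. For a square 0/1 matrix, the number of paths to $(1,\dots,1)$ is the permanent of $w$.

We attach a flow network to $w$. Source $u$ sends an amount $y_{iu}\ge0$ toward site $i$, which receives $w_{iu}y_{iu}$. The source also discards an amount $y_{0u}\ge0$. The amounts received by the sites and supplied by the sources form the vector
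$$Gy=\sum_{u=1}^N\sum_{i=0}^k y_{iu}\,g_{iu}\in\mathbb R^k\times\mathbb R^N,\qquad g_{0u}=(0,e_u),\quad g_{iu}=(w_{iu}e_i,e_u)\ \ (i\ge1).$$
Let
$$P=\Big\{Gy:\ y\ge0,\ \sum_{i,u}y_{iu}\le1\Big\}.$$
This polytope is full-dimensional because $w$ has no zero row.

For $p$ in the cone generated by the $g_{iu}$, let $y(p)$ be the lexicographically smallest $y\ge0$ with $Gy=p$. It exists because the feasible set is a nonempty polytope, and linear programming finds it. Define
$$\alpha_u(p)=|\{i\in\{0,\dots,k\}:y_{iu}(p)>0\}|-1.$$

**Proposition 2.**

*(a) $(k+N)!\,\mathrm{vol}(P)=\sum_\alpha M(\alpha)$.*

*(b) If $p$ is uniform in $P$, then $\Pr[\alpha(p)=\alpha]=M(\alpha)/\sum_{\alpha'}M(\alpha')$.*

*Proof.* Let $\Delta_u=\mathrm{conv}(0,w_{1u}e_1,\dots,w_{ku}e_k)$ and $\Sigma=\{z\in\mathbb R_{\ge0}^N:\sum_uz_u\le1\}$. The slice of $P$ with supply vector $z\in\Sigma$ is the Minkowski sum $\sum_uz_u\Delta_u$.

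We use the basic properties of the mixed volume $V$ (Schneider, 2014, §5.1). It is symmetric and continuous. It is monotone under inclusion and positively homogeneous in each argument, and $V(K,\dots,K)=\mathrm{vol}(K)$. The coefficient of $z^\alpha$ in $\mathrm{vol}(\sum_uz_u\Delta_u)$ is $k!\,V_\alpha/\alpha!$, where $V_\alpha=V(\Delta_{u_1},\dots,\Delta_{u_k})$ and the list $u_1,\dots,u_k$ contains each $u$ exactly $\alpha_u$ times.

We claim that $k!\,V_\alpha=M(\alpha)$. By continuity we may assume that $w$ is positive. Order the list so that $M(\alpha)=\prod_iw_{iu_i}$. Each $\Delta_{u_i}$ contains the segment $[0,w_{iu_i}e_i]$, and these segments have mixed volume $M(\alpha)/k!$. This gives one inequality.

For the other, apply duality for the assignment problem to the matrix $(\log w_{iu_j})_{i,j}$. It gives $\mu_i,\nu_j>0$ with $w_{iu_j}\le\mu_i\nu_j$ and $\prod_i\mu_i\prod_j\nu_j=M(\alpha)$. Hence $\Delta_{u_j}\subseteq\nu_j\Delta$ for $\Delta=\mathrm{conv}(0,\mu_1e_1,\dots,\mu_ke_k)$, and
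$$k!\,V_\alpha\le k!\,\mathrm{vol}(\Delta)\prod_j\nu_j=M(\alpha).$$
We have shown that
$$\mathrm{vol}\Big(\sum_uz_u\Delta_u\Big)=\sum_\alpha M(\alpha)\frac{z^\alpha}{\alpha!}.\tag{1}$$
Since $\int_\Sigma z^\alpha\,dz=\alpha!/(k+N)!$, we obtain (a).

The point $y(p)$ is a vertex of its feasible set, so its support indexes linearly independent columns of $G$. For $p$ outside finitely many hyperplanes, this support is a basis $T$. Call the bases that arise in this way *active*.

If $T=\mathrm{supp}\,y(p)$ and $y'\ge0$ is supported in $T$, then $y(Gy')=y'$. Otherwise $v=y(Gy')-y'$ is lexicographically negative, is nonnegative outside $T$, and satisfies $Gv=0$. Adding a small positive multiple of $v$ to $y(p)$ would then contradict its minimality. The cones of the active bases therefore have disjoint interiors and cover $P$ up to a null set. On the interior of the cone of $T$, the vector $\alpha(p)$ has a constant value $\alpha(T)$.

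A basis contains at least one column from every source, so $\alpha(T)\ge0$. The slice of its cone at $z$ is an affine image of a product of simplices, where the simplex of source $u$ has dimension $\alpha_u(T)$ and is scaled by $z_u$. The linear part of this map does not depend on $z$, so the slice has volume $c_Tz^{\alpha(T)}$ for a constant $c_T$.

By Fubini's theorem these volumes sum to (1) for almost every $z\in\Sigma$, and hence as polynomials. Comparing coefficients gives
$$\sum_{T:\,\alpha(T)=\alpha}c_T=M(\alpha)/\alpha!.$$
Integrating over $\Sigma$ shows that $\{p\in P:\alpha(p)=\alpha\}$ has volume $M(\alpha)/(k+N)!$, which proves (b). ∎

Volumes of polytopes can be estimated, and their points sampled, in randomized polynomial time (Dyer et al., 1991). Proposition 2 thus solves the problem for one block with the full symmetric group.

A listed group $\Gamma$ is easier. Draw the child at each site $i$ independently, in proportion to $w_{iu}$. Consider the weights of the distinct tuples in the $\Gamma$-orbit of the result, and accept with probability equal to their maximum divided by their sum. Accepted orbits have the required law. The acceptance probability is at least $1/|\Gamma|$, and multiplying it by $\prod_i\sum_uw_{iu}$ gives the total reward. We call these two procedures the **one-block sampler**.

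### 2.2 A Local Condition for Resampling

The one-block sampler needs a list of the possible children, and there are exponentially many. We therefore replace the subtrees at a given depth by a small random dictionary.

Fix a depth $d$. Write $V_d(x)$ for the nodes of $x$ at depth $d$, and $x_v$ for the subtree at a node $v$. A *context* $c$ is a term with a hole at depth $d$, and $c[t]$ is the tree obtained by filling the hole with $t$.

**Proposition 3.** *Let $\rho$ and $\lambda$ be nonnegative functions on trees, with $\rho=0$ on trees of more than $H$ nodes. Let $m>8H^3$, and suppose that*
$$\rho(c[t])\le\frac{\lambda(t)}m\sum_{t'}\rho(c[t'])\qquad\text{for every context }c\text{ and tree }t.\tag{2}$$
*Let the $\xi_t$ be independent Bernoulli variables with means $p_t=1-e^{-\lambda(t)}$. Define*
$$\rho'(x)=\rho(x)\prod_{v\in V_d(x)}\frac{\xi_{x_v}}{p_{x_v}},$$
*with $\rho'(x)=0$ when $\rho(x)=0$. Then*

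*(a) $\mathbb E\,\rho'(x)\ge\rho(x)$ for every $x$;*

*(b) $\mathbb E\big(\sum_x\rho'(x)\big)^2\le(1-8H^3/m)^{-1}\big(\sum_x\rho(x)\big)^2$.*

*Proof.* By (2), the denominators are positive when $\rho(x)>0$. A subtree that occurs $a\ge1$ times contributes $\mathbb E(\xi_t/p_t)^a=p_t^{-(a-1)}\ge1$, which proves (a).

For (b), consider ordered pairs $\mathbf x=(x,x')$ and put $\rho(\mathbf x)=\rho(x)\rho(x')$. Fix a representative pair of terms for each $\mathbf x$ with $\rho(\mathbf x)>0$. Number its nodes at depth $d$, of which there are at most $2H$, and let $t_j$ be the subtree at node $j$. Let $o(j)$ be the first node carrying the same subtree as $j$. Call $j$ *repeated* if $o(j)\ne j$.

Since $1/p_t\le1+1/\lambda(t)$,
$$\mathbb E[\rho'(x)\rho'(x')]=\rho(\mathbf x)\prod_{j\text{ repeated}}\frac1{p_{t_j}}\le\sum_J\rho(\mathbf x)\prod_{j\in J}\frac1{\lambda(t_j)},$$
where $J$ ranges over the sets of repeated nodes. Applying (2) at each node of $J$ in turn gives
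$$\mathbb E\Big(\sum_x\rho'(x)\Big)^2\le\sum_{\mathbf x}\sum_J\ \sum_{t'=(t'_j)_{j\in J}}m^{-|J|}\,\rho(\mathbf x[t']).\tag{3}$$
Here $\mathbf x[t']$ is the pair obtained by placing $t'_j$ at node $j$ for each $j\in J$.

Fix a pair $\mathbf y$ with $\rho(\mathbf y)>0$. We count the triples $(\mathbf x,J,t')$ with $|J|=l$ and $\mathbf x[t']=\mathbf y$. For each such triple, choose an isomorphism $\psi$ from the modified terms to the representative of $\mathbf y$, and record
$$\big(j,\ \psi(j),\ \psi(o(j))\big)\in[2H]^3\qquad\text{for each }j\in J.$$

This record determines the triple. It lists $J$, and $t'_j$ is the subtree of $\mathbf y$ at $\psi(j)$. The node $o(j)$ is not repeated, so it was not modified, and the subtree of $\mathbf y$ at $\psi(o(j))$ is $t_j$. Copying that subtree to $\psi(j)$ for every $j\in J$ recovers $\mathbf x$.

There are therefore at most $(2H)^{3l}$ triples. So (3) is at most $\sum_{\mathbf y}\rho(\mathbf y)\sum_{l\ge0}(8H^3/m)^l$, which proves (b). ∎

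Neither the number of derivations nor the size of any automorphism group enters this bound.

### 2.3 The Generator

Algorithm 1 keeps a dictionary $\mathcal D_d$ for each depth, with multipliers $W_d$ that vanish outside it. For a tree $t$, we write $t_1,t_2,\dots$ for the children of its root.

> **Algorithm 1**
>
> **Input:** a grammar, its horizon $H$, and a sample size $m$.
>
> **Initialization:** $\mathcal D_H=\varnothing$ and $W_H=0$.
>
> **For** $d=H-1,\dots,0$:
>
> 1. For each rule $r$, let $f_r(t)=R_r(t)\prod_iW_{d+1}(t_i)$ and $Z_r=\sum_tf_r(t)$. Ignore the rules with $Z_r=0$.
> 2. For each remaining rule, compute an estimate $\hat Z_r$ and draw a Poisson$(2m)$ number of samples from $f_r/Z_r$. Let $\mathcal D_d$ be the set of distinct trees drawn.
> 3. For $t\in\mathcal D_d$, compute the in-flow $\lambda(t)=2m\sum_rf_r(t)/\hat Z_r$. Set $W_d(t)=\omega(t)\prod_iW_{d+1}(t_i)$, where $\omega(t)$ is $1/(1-e^{-\lambda(t)})$ rounded up by a factor of at most $1+1/m$.
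>
> **Result:** $\hat Z=\sum_xR(x)W_0(x)$, and a tree $x$ drawn with probability $R(x)W_0(x)/\hat Z$. If $\hat Z=0$, report failure.

For a rule $q\to b(q_1,\dots,q_k)$, step 2 uses the one-block sampler with children $u\in\mathcal D_{d+1}$ and weights $w_{iu}=R_{q_i}(u)W_{d+1}(u)$. The factor $w_r$ only rescales the total. We have $Z_r=0$ exactly when this matrix has a zero row. A rule with $k=0$ produces a single tree and needs no sampler.

*Proof of Theorem 1.* Put $\delta=\varepsilon/8$ and $m=\lceil20H^4/\delta^2\rceil$. We analyze an *ideal run*, in which $0<\hat Z_r\le2Z_r$ always holds, the number of samples for rule $r$ is Poisson$(2mZ_r/\hat Z_r)$, and the samples are exact. Appendix A.2 gives a polynomial-time implementation that can be coupled to agree with an ideal run with probability at least $1-\delta$.

Define
$$\rho_d(x)=R(x)\prod_{v\in V_d(x)}W_d(x_v).$$
No tree with positive reward has a node at depth $H$, so $\rho_H=R$. At the other end, $\rho_0=RW_0$.

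Condition on everything that precedes the sampling at depth $d$, including the estimates $\hat Z_r$. By Poisson splitting, the events $\{t\in\mathcal D_d\}$ are independent and have probabilities $1-e^{-\lambda(t)}$. Moreover, $\lambda(t)\ge mf_r(t)/Z_r$ for every remaining rule.

We check (2) for $\rho=\rho_{d+1}$. Suppose that $\rho(c[t])>0$. Take a best derivation of $c[t]$ and an isomorphism from its term to $c[t]$. Let $r$ be the rule used at the node that is mapped to the hole. Replacing the subderivation at that node by a best derivation of $t'$ that starts with $r$ gives
$$R(c[t'])\ge R(c[t])\,R_r(t')/R_r(t).$$
The multipliers outside the hole do not change, so $\rho(c[t'])\ge\rho(c[t])f_r(t')/f_r(t)$. Summing over $t'$ proves (2).

The nodes at depth $d+1$ are exactly the children of the nodes at depth $d$. Hence $\rho'\le\rho_d\le(1+1/m)^H\rho'$, with $\rho'$ as in Proposition 3. Applying that proposition to the $H$ layers in turn, we get $\mathbb E\rho_0(x)\ge R(x)$ for all $x$, and
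$$\mathbb E\hat Z^2\le\left(\frac{(1+1/m)^{2H}}{1-8H^3/m}\right)^HZ^2\le\frac{Z^2}{1-10H^4/m}\le(1+\delta^2)Z^2.\tag{4}$$

Since $\mathbb E\hat Z\ge Z$, it follows that $\mathbb E(\hat Z-Z)^2\le\delta^2Z^2$. Thus $|\hat Z-Z|>\varepsilon Z$ has probability at most $1/64$ in the ideal run, and at most $1/64+\delta<1/4$ in the implementation. This proves (b).

Let $\mu$ be the law of the ideal output, with failure as a separate outcome. For every tree $x$,
$$\pi(x)-\mu(x)\le\mathbb E\big[\rho_0(x)\,(1/Z-1/\hat Z)_+\big],$$
where the integrand is $0$ when $\hat Z=0$. Summing the positive parts bounds the total variation distance by $\mathbb E(\hat Z/Z-1)_+\le\delta$. The implementation adds at most $\delta$, which proves (a). ∎

## 3 Related Work

The path bias and its removal by flow matching are due to Bengio et al. (2021). Tiapkin et al. (2024) showed that entropy-regularized reinforcement learning is also unbiased once a backward policy is included in the reward. Hu et al. (2026) and Brunswic (2026) study the convergence of GFlowNet training. Our question is the worst-case complexity of the sampling problem, measured in the description length of an environment with exponentially many states.

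The closest results are approximation schemes for ambiguous languages. Arenas et al. (2021a,b) treat nondeterministic automata on words and on ordered trees, which corresponds to Theorem 1 with trivial groups and unit weights. Meel and de Colnet (2026) treat context-free grammars by propagating dependent samples, and two later preprints simplify and accelerate this approach (arXiv:2612.23540; arXiv:2612.27744). De Colnet et al. (2026) count words modulo partial commutation over a fixed alphabet. We take the idea of building samples from smaller samples from this line of work. Our proof of Theorem 2 also adapts the antichain analysis of Meel and de Colnet, with individual sampling rates as in arXiv:2612.27744. To our knowledge, no earlier scheme handles an unbounded number of interchangeable children, where an object can have exponentially many parts.

For 0/1 weights, Proposition 2 follows from the work of Postnikov (2009) on root polytopes and sums of simplices. Its proof uses the Cayley trick (Huber et al., 2000) and the classical decomposition of a cone by optimal bases. We do not claim the mixed-volume identity (1) as new. Condition (2) is a sensitivity bound in the sense of Langberg and Schulman (2010), the multipliers are Horvitz–Thompson weights, and our rejection steps follow Karp and Luby (1983).

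Symmetric structures with an unambiguous specification can be sampled by Pólya theory (Bodirsky et al., 2011), and Eriksen and Merkle (2026) use generating functions to enumerate chemical structures. Goldberg and Jerrum (1999) sample unlabelled molecules with prescribed bounded valences. Goldberg and Jerrum (2000) prove that counting the unlabelled subtrees of a tree is #P-complete, so the exact value of $Z$ in Theorem 1 is #P-hard to compute.

## 4 Results for Specific Domains

The objects below have no distinguished root. Suppose that each one has at most $H$ rooted versions, which can be listed, and that its reward is the largest of theirs. Sample a rooted tree, and accept it with probability equal to this largest reward divided by the sum over the distinct rooted versions. This probability is at least $1/H$. Theorem 1, run with accuracy a small multiple of $\varepsilon/H$, then gives both a sampler and an estimator for unrooted objects.

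### 4.1 Unlabelled subtrees

**Corollary 1.** *There is a fully polynomial randomized approximation scheme for the number of isomorphism classes of subtrees of a given tree $T$, with no bound on its degree. A class can be sampled within total variation distance $\varepsilon$ of uniform in time polynomial in $|T|$ and $1/\varepsilon$.*

*Proof.* Root $T$ anywhere. Use a block $\bullet$ with $|T|$ interchangeable sites and a block $\circ$ with none. Include the rule $q_\circ\to\circ$. For each vertex $v$ with children $v_1,\dots,v_j$, include
$$q_v\to\circ,\qquad q_v\to\bullet(q_{v_1},\dots,q_{v_j},q_\circ,\dots,q_\circ),$$
and a copy of the second rule with $q_0$ on the left. All weights are $1$, and $H=|T|^2+1$ is a horizon. Deleting the $\circ$ leaves identifies the trees derived from $q_0$ with the rooted isomorphism classes of subtrees of $T$, each rooted at its top vertex. Now remove the root as above. ∎

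### 4.2 Small molecules

Cut a molecular graph at all bonds that lie on no cycle. The parts are atoms and ring systems, and they form a tree. Take as blocks the isomorphism types of these parts with their cut bonds, one bond being marked as the entry unless the part is the root. Let $\Gamma_b$ consist of the permutations of the other bonds induced by automorphisms of the part that fix the entry. Isomorphism of rooted molecules is then exactly isomorphism of terms.

A library fragment is a small tree of such blocks, which a few auxiliary types can spell out. Theorem 1 therefore covers libraries like that of Bengio et al. (2021), in which different choices of fragments give the same molecule. When the number of sites is bounded, the types can also count fragments or atoms.

The reward can include an optimization over poses. Let each type record a pose from a finite set, and let a rule have weight $e^{-\beta E}$, rounded to a rational. Here $E$ is the energy of the block in its pose together with that of its bonds to its children. Then
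$$R(x)=\exp\big(-\beta\min_{\text{poses}}\mathrm{energy}(x,\text{poses})\big).$$
This is a docking reward without interactions between non-adjacent blocks. With a bounded number of sites, the running time is polynomial in the number of poses.

Proposition 3 also applies to rewards computed by message passing. Give each tree a message $\sigma(t)\in\mathbb Q_{\ge0}^h$, with
$$\sigma(b(t_1,\dots,t_k))=\Phi_b(\sigma(t_1),\dots,\sigma(t_k)).$$
Assume that $\Phi_b$ is invariant under $\Gamma_b$, and that each of its coordinates is monotone, positively homogeneous and subadditive in each argument separately. Sums and maxima of nonnegative multilinear forms have the last three properties, so a partition function over poses is an example.

**Proposition 4.** *Fix a positive integer $\beta$ and a bound on the number of sites. Suppose that messages are computable in polynomial time. Let $R(x)=\sigma_1(x)^\beta$ on trees with at most $H$ nodes, and $R(x)=0$ otherwise. If $Z>0$, the conclusions of Theorem 1 hold, with running time also polynomial in the width $h$.*

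The proof is in Appendix A.1.

### 4.3 Rules that close rings

Consider edge-labelled multigraphs without isolated vertices, each with an ordered list of at most $k$ distinct *terminal* vertices. Vertex labels can be encoded as loops.

A **graph grammar of width $k$** has weighted rules of two kinds. A rule of the first kind produces a graph with one edge. A rule of the second kind takes graphs of two given types, identifies their terminals along a given partial matching, and selects the new terminal list from the old terminals. Each type fixes the number of terminals, and the start type has none. This is a binary form of hyperedge replacement, and recursion is allowed. As before, $R(x)$ is the largest weight of a derivation of the isomorphism class $x$.

**Theorem 2.** *Fix $k,\Delta\ge1$. Consider graph grammars of width $k$ whose start type derives only connected graphs of maximum degree at most $\Delta$. The conclusions of Theorem 1 hold for the isomorphism classes of derivable graphs with exactly $H$ edges, provided that there is one.*

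The proof is in Appendix A.3. The degree bound cannot be dropped unless $\mathrm{NP}=\mathrm{RP}$: a count vector is a star with labelled edges, so the environments of Proposition 1 are grammars of width one.

## 5 Discussion & Limitations

We have shown that the bias caused by multiple constructions can be removed in polynomial time for a broad class of fragment-based generators, even when ambiguity and symmetry interact. The number of paths to an object does not decide tractability. A hypergrid with a permanent's worth of paths is tractable, and such hypergrids can be nested to any depth. Yet one bit of memory between their steps makes the problem NP-hard.

**Limitations.** The results do not cover arbitrary neural rewards, which can encode satisfiability, and they do not analyze gradient training of the flow-matching loss. Each independent sample requires a new run of Algorithm 1, and the polynomial is large. With unboundedly many interchangeable sites, the horizon must be enforced by the grammar, and we do not know how to impose an additional exact size constraint. Finally, we do not allow arbitrary groups given by generators. That case includes approximating cycle index polynomials, which is as hard as approximately counting independent sets in bipartite graphs (Goldberg and Jerrum, 2013).

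## A Appendix

### A.1 Proofs

*Proof of Proposition 1.* Given a loopless multigraph $(V,E)$, use coordinates $(v,c)$ and $(e,c)$ for $v\in V$, $e\in E$ and $c\in\{0,1\}$, together with one dummy coordinate. Visit the vertices in order. At $v$, choose a bit $c_v$, store it, and increment $(v,c_v)$. Then, for each edge $e$ at $v$, increment either $(e,c_v)$ or the dummy coordinate.

The terminal state determines the cut $c$, and the dummy count is determined by the other counts. The two coordinates of a cut edge take $4$ possible pairs of values. Those of an uncut edge take $3$. A uniform terminal state therefore has cut $c$ with probability proportional to $(4/3)^{\mathrm{cut}(c)}$.

Take an instance of maximum cut and replace every edge by $3(|V|+2)$ parallel copies. Since $(4/3)^3>2$, all non-maximum cuts together weigh at most a quarter of one maximum cut. A uniform terminal state thus gives a maximum cut with probability at least $4/5$. A sampler within distance $1/2$ gives one with probability at least $3/10$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

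Every step in this construction has two actions, so the uniform policy samples exactly in proportion to $n(x)$.

*Proof of Proposition 4.* In Algorithm 1, replace the functions $f_r$ by
$$f_{j,s}(t)=\mathbf 1[t\text{ has }s\text{ nodes}]\ \sigma_j(t)^\beta\prod_iW_{d+1}(t_i),\qquad j\in[h],\ s\in[H].$$
The number of sites is bounded, so their supports can be enumerated in polynomial time. Use $mh^\beta$ in place of $m$ in the Poisson means and in $\lambda$.

For a context $c$, we have $\sigma_1(c[t])=g(\sigma(t))$, where $g$ is monotone, positively homogeneous and subadditive. Indeed, these properties are preserved under composition. Hence
$$\max_j\sigma_jg(e_j)\le g(\sigma)\le h\max_j\sigma_jg(e_j).$$
Suppose that $\rho_{d+1}(c[t])>0$. Let $j$ attain the maximum for $\sigma(t)$, and let $s$ be the size of $t$. For every $t'$,
$$\rho_{d+1}(c[t'])\ge h^{-\beta}\rho_{d+1}(c[t])\,f_{j,s}(t')/f_{j,s}(t).$$
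Summing over $t'$ gives (2). The rest of the proof of Theorem 1 is unchanged. ∎

### A.2 Implementation details

We use the theorem of Dyer et al. (1991) in the following form. Let a full-dimensional polytope be given as the convex hull of rational points, so that membership is a linear program. In time polynomial in its description, $L$ and $1/\eta$, one can

- estimate its volume within a factor $1\pm\eta$ with probability at least $1-\eta$;
- sample a uniform point rounded to $L$ binary places, up to total variation distance $\eta$.

**Rounding the point.** Put $D=k+N$ in Proposition 2. Given its active basis $T$, the point $p$ is uniform in a simplex of dimension $D$, and each nonzero coordinate of $y(p)$ has law Beta$(1,D)$. With probability at least $1-\eta$, all these coordinates exceed $\eta/D^2$. By Cramer's rule, the entries of the inverse of any basis have polynomial bit length. For a polynomial $L$, the rounded point then lies in the interior of the same cone and gives the same $\alpha$. So the one-block sampler achieves error $O(\eta)$ in polynomial time. For listed groups, the same follows by repeating the rejection step.

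**Evaluating trees.** The values $R_q(t)$ and $R_r(t)$ are computed from the leaves up. Each node needs a maximum-product assignment or a maximum over a listed group. Trees are compared through canonical terms, obtained by sorting the children or minimizing over the listed group.

**Coupling.** Let $\eta\le1/2$. Let the ideal run use the same estimates $\hat Z_r$ when they are within a factor $1\pm\eta$ of $Z_r$, and $Z_r$ itself otherwise. Poisson laws whose means differ by $a$ are within total variation distance $a$, and a Poisson$(2m)$ variable can be sampled to within $\eta$ in polynomial time. Thus, for each depth and rule, the two runs first disagree with probability $O(m\eta)$.

**Size of the numbers.** In the ideal run, a given Poisson count exceeds $4m/\eta$ with probability at most $\eta$. Outside these events, all dictionaries have at most $N_*$ entries, for a polynomial $N_*$. Each $f_r$ is then supported on at most $N_*^H$ trees. So a given sample has $f_r(t)/Z_r<\eta N_*^{-H}$ with probability at most $\eta$.

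If neither event ever occurs, then $\log(1+1/\lambda(t))$ is polynomially bounded for every sampled $t$. Each $\omega(t)$ can then be taken to be a multiple of $1/(2m)$ of polynomial bit length. Every entry $w_{iu}$ is a product of at most $H$ rule weights and $H$ such factors, so it too has polynomial bit length.

The implementation reports failure if these bounds on counts or bit lengths are exceeded. The total probability of disagreement with the ideal run is $O(m\eta H\cdot\#\text{rules})$, which is at most $\delta$ for an inverse-polynomial $\eta$.

### A.3 Proof of Theorem 2

Discard the types that occur in no complete derivation from the start type. Any graph $x$ derived from a remaining type has degree at most $\Delta$. Either it is connected or each of its components contains a terminal, because a component without terminals remains a component of the final graph. We only consider graphs with at most $H$ edges.

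**Pieces.** A *piece* of $x$ is a nonempty set of edges with an ordered list of at most $k$ of their endpoints. The list must contain every endpoint that is a terminal of $x$ or meets an edge outside the set. Every subderivation of a derivation of $x$ occupies a piece.

There are at most $(2H+1)^k$ lists. Fix one, and group edges together whenever they share a vertex that is neither listed nor a terminal of $x$. A piece with this list is a union of the resulting classes. Every class touches a listed vertex or a terminal, unless it is all of $x$, so there are at most $2k\Delta$ classes. Hence $x$ has at most
$$K=(2H+1)^k4^{k\Delta}$$
pieces, and they can be enumerated.

Dynamic programming over pieces, as in Lautemann (1990), computes all the values $R_q(x)$ and a best derivation. Coloured graphs of bounded degree have polynomial-time canonical forms (Babai and Luks, 1983). We can therefore break ties in a way that depends only on the isomorphism class.

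**Canonical derivations.** Refine each type to a pair $s=(q,I)$, where $I\subseteq[H]$ is an interval whose length is the number of edges. A binary rule splits $I$ into a left and a right interval. Define $R_s$, $Z_s$ and $\pi_s=R_s/Z_s$ as before, and discard the types with $Z_s=0$.

For each derivable pair $(s,x)$ with at least two edges, the procedure above selects one optimal rule and one pair of children $(s_1,x_1),(s_2,x_2)$. Iterating gives a canonical derivation, in the spirit of McKay (1998). It has fewer than $2H$ nodes, and their intervals are distinct.

**Sampling.** Fix a type $s_*$ with at least two edges. Suppose that for every shorter type $s$ we have a number $\theta_s$ with $m\le\theta_sZ_s\le4m$. We build dictionaries in order of length.

For one-edge types, keep every graph and put $p_s(x)=1$. For longer types, apply every rule to every pair of entries in the corresponding dictionaries. The result $x$ is a *candidate* if this rule and this pair are its canonical ones. Put
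$$\bar p_s(x)=p_{s_1}(x_1)\,p_{s_2}(x_2),\qquad p_s(x)=\min\{\bar p_s(x),\ \theta_sR_s(x)\},$$
and keep each candidate independently with probability $p_s(x)/\bar p_s(x)$. For $s_*$ we only form the candidates.

Disjoint intervals use disjoint coins. By induction, $x$ is a candidate with probability $\bar p_s(x)$ and is kept with probability $p_s(x)$. Each thinned dictionary has expected size at most $4m$, and the two dictionaries used by a rule are independent. The expected running time is therefore polynomial.

Let $\hat\rho(x)=R_{s_*}(x)/\bar p_{s_*}(x)$ for candidates of type $s_*$, and $\hat\rho(x)=0$ otherwise. Then $\mathbb E\hat\rho=R_{s_*}$. Put $\hat Z=\sum_x\hat\rho(x)$.

**Second moment.** An *antichain* is a set $Y$ of pairs $(s,y)$ with shorter types and pairwise disjoint intervals. Let $\Pi(Y)$ be the probability under $\pi_{s_*}$ that the canonical derivation contains $Y$. We claim that
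$$\Pi(Y)\le K^{|Y|}\prod_{(s,y)\in Y}\pi_s(y).\tag{5}$$

Take any $x$ whose canonical derivation contains $Y$, and replace each $(s,y)\in Y$ by an arbitrary graph $y'$ of type $s$. The resulting graph $x'$ satisfies
$$R_{s_*}(x')\ge R_{s_*}(x)\prod_{(s,y)\in Y}R_s(y')/R_s(y).$$
From $x'$ and the pieces occupied by the graphs $y'$, we recover those graphs. We also recover $x$, by putting the graphs $y$ back. The substitution is thus at most $K^{|Y|}$-to-one, and summing over $x$ and the $y'$ proves (5).

Now consider two graphs $x,x'$ of type $s_*$. The nodes below the root that their canonical derivations share are closed under taking descendants. Hence
$$\frac{\Pr[x\text{ and }x'\text{ are candidates}]}{\bar p_{s_*}(x)\,\bar p_{s_*}(x')}=\prod\frac1{p_s(y)},$$
where the product is over the maximal such nodes. Unfolding the minima in the definition of $p_s$ rewrites this product as $\prod_{(s,y)\in Y}(\theta_sR_s(y))^{-1}$, for some shared antichain $Y$, possibly empty.

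We bound this one term by the sum over all shared antichains, and use $\theta_sR_s\ge m\pi_s$ and (5):
$$\frac{\mathbb E\hat Z^2}{Z_{s_*}^2}\le\sum_Y\Pi(Y)^2\prod_{(s,y)\in Y}\frac1{m\pi_s(y)}\le\sum_Y\Pi(Y)\Big(\frac Km\Big)^{|Y|}\le\Big(1+\frac Km\Big)^{2H}.$$
For $\delta=\varepsilon/8$ and $m=\lceil4HK/\delta^2\rceil$, this is at most $1+\delta^2$. The argument following (4) now gives both the estimator and the sampler for $s_*$.

**Choosing the rates.** Process the types in order of length, computing $Z_s$ exactly for one-edge types. For a longer type, the median of logarithmically many independent runs gives $\tilde Z_s\in[Z_s/2,2Z_s]$ with any desired inverse-polynomial failure probability. Set $\theta_s=2m/\tilde Z_s$, and use fresh randomness in later runs. Finally, stop the algorithm if it exceeds a sufficiently large polynomial time bound. By a union bound and Markov's inequality, these two sources of failure can be made to have total probability at most $\delta$. Taking $s_*=(q_0,[H])$ completes the proof. ∎
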